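# Identification and Minimax Estimation of High-Dimensional VARs with Common Factors without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies vector autoregressions (VARs) with unobserved, serially dependent common factors when the transition matrices need not be sparse. Under two rank conditions, the transition matrices are identified if and only if no Gaussian mode of the system is aligned with the factor loadings, a dynamic form of Manski's reflection problem. We then determine how long a sample is needed to tell common shocks from network feedback. Consider a first-order system with $N$ units, $T$ periods, a strong factor and independent shocks. With non-Gaussian shocks and $T\gg N\log^3N$, the minimax rate for the common component is $N^{-1/2}+(N/T)^{1/2}$, while consistency is impossible if $T=O(N)$. With Gaussian shocks, no estimator is uniformly consistent over all networks, and the minimax rate over networks bounded away from reflection is $N^{-1/2}+N^{3/2}/T$. Closed-form estimators attain both rates. The non-Gaussian estimator gives confidence intervals for aggregate impulse responses and extends to any lag order and to cross-correlated shocks.

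**JEL Classification:** C13; C32; C33; C38

**Keywords:** Common factors; Cumulants; High-dimensional VAR; Identification; Minimax rate; Reflection problem.

## 1 Introduction

Economists have two standard explanations for the comovement of many time series. In the VAR tradition of Sims (1980), series move together because they affect one another. In the factor tradition of Geweke (1977), they move together because the same shocks hit them. The two explanations predict different effects of an intervention, and they give different readings of the connectedness measures of Diebold and Yilmaz (2014).

Miao, Phillips and Su (2020; hereafter MPS) put both mechanisms in one model. With a single lag it is $Y_t=AY_{t-1}+\Lambda f_t+u_t$, where the latent factors $f_t$ may be serially correlated. They estimate $A$ and the common component $\Lambda f_t$ assuming that $A$ is sparse and that a restricted strong convexity condition holds. Sparsity also underlies the methods of Jalali and Sanghavi (2012), Barigozzi et al. (2024), Krampe and Margaritella (2024) and Mlikota (2026).

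In this model sparsity does more than reduce dimension. For every conformable matrix $D$,
$$AY_{t-1}+\Lambda f_t=(A+\Lambda D)Y_{t-1}+\Lambda(f_t-DY_{t-1}).\tag{1.1}$$
Least squares therefore cannot separate the network from the factors at any sample size, and the penalty decides between them. Suppose, for example, that each unit responds to the lagged cross-section mean with coefficient $\beta$. Every entry of $A$ is then $\beta/N$. A sparse fit assigns this feedback to the factor and reports a long-run multiplier of one instead of $1/(1-\beta)$.

We ask whether the data can make the separation, and how much data is needed. Theorem 2.1 answers the first question. The independence of factors and idiosyncratic shocks, which MPS already assume, identifies unrestricted transition matrices except in one configuration. That configuration generalizes the reflection problem of Manski (1993), and it requires Gaussian shocks.

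Theorems 3.1–3.4 answer the second question. For a first-order system with one strong factor and independent shocks, they give the following rates for the common component, in the loss used by MPS.

| Shocks | Networks | Minimax rate | Attained when | Consistency impossible when |
|---|---|---|---|---|
| Non-Gaussian | all | $N^{-1/2}+(N/T)^{1/2}$ | $T\gg N\log^3N$ | $T=O(N)$ |
| Gaussian | bounded away from reflection | $N^{-1/2}+N^{3/2}/T$ | $T\gg N^{3/2}$ | $T=O(N^{3/2})$ |
| Gaussian | all | $1$ | always | always |

In a pure factor model, a larger cross section helps to recover the factors (Bai, 2003). Once unrestricted feedback is allowed, it eventually prevents their recovery.

The closest identification results are those of Geiger et al. (2015), who assume that observed and hidden series jointly form a VAR(1). They obtain generic identification when all innovations are independent and non-Gaussian, and identification up to $\binom{2N}{N}$ candidates from second moments. They allow $N$ hidden series and, in the first result, feedback to them. We require fewer than $N$ exogenous factors. In return we need no model for the factor dynamics, and we obtain a necessary and sufficient condition for uniqueness together with optimal rates. Thams et al. (2024) obtain a related rank condition when an instrument process is observed.

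Several ingredients come from elsewhere. Using idiosyncratic shocks as instruments is the idea of Gabaix and Koijen (2024), where the aggregation weights are known. Ramachandran (2026) finds the rate $(N/T)^{1/2}$ for their estimator when no unit is large. Cumulant instruments go back to Geary (1941). Their insensitivity to first-step error is due to Mackey et al. (2018) and Jin et al. (2025), who treat independent data with observed confounders, and we use the same polynomials as the latter. The exponent $3/2$ has the same origin as the many-weak-instrument boundary of Chao and Swanson (2005) and Mikusheva and Sun (2022).

Section 2 presents the model and the identification analysis. Section 3 gives the estimators and the lower bounds, and Section 4 concludes. All proofs are in the Appendix.

### 1.1 Notation

For vectors, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms, and $\|x\|_{L^q}=(E|x|^q)^{1/q}$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and entrywise maximum norms. Entrywise products and powers are written $U\circ V$ and $U^{\circ k}$. A prime denotes transposition without conjugation, and $\iota$ is the vector of ones. We write $a\lesssim b$ if $a/b$ is bounded by a constant that does not depend on $(N,T)$. "With probability approaching one" is abbreviated w.p.a.1.

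## 2 Model

We observe $Y_{1-p},\dots,Y_T\in\mathbb R^N$ from
$$Y_t=\sum_{j=1}^pA_jY_{t-j}+\Lambda f_t+u_t=BX_t+\Lambda f_t+u_t,\qquad u_t=C\varepsilon_t,\tag{2.1}$$
where $B=(A_1,\dots,A_p)$ and $X_t=(Y_{t-1}',\dots,Y_{t-p}')'$. The $N\times R$ matrix $\Lambda$ has rank $R<N$, and $\mathbb M$ projects onto the orthogonal complement of its column space. The vectors $\varepsilon_t$ are i.i.d. and independent of $\{f_t\}$. Their entries are independent with mean zero and variance one, and $\Sigma=CC'$ is nonsingular.

We assume that $B$ is stable, so that $(I-\sum_jA_jz^j)^{-1}=\sum_{h\ge0}\Psi_hz^h$ for $|z|\le1$. Set $\Psi_h=0$ for $h<0$. Then
$$Y_t=\chi_t+\xi_t,\qquad \chi_t=\sum_{h\ge0}\Psi_h\Lambda f_{t-h},\qquad \xi_t=\sum_{h\ge0}\Psi_hu_{t-h},$$
and likewise $X_t=X_t^\chi+X_t^\xi$. The common component $\Theta$ is the $T\times N$ matrix with rows $f_t'\Lambda'$. Its estimation loss is $\ell(\hat\Theta,\Theta)=(NT)^{-1/2}\|\hat\Theta-\Theta\|_F$.

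### 2.1 Identification analysis

In this subsection $N$ is fixed. A *structure* is a specification of (2.1) in which $\{f_t\}$ is strictly stationary and square integrable. We call $B$ *identified* if every structure with $p$ lags, at most $R$ factors and the same law of $\{Y_t\}$ has the same $B$. The next assumption concerns only the true structure.

**Assumption A.1.** (i) If $w'\mathrm{Cov}(f_t,f_{t-h})=0$ for all $h\ge1$, then $w=0$. (ii) The columns of $\mathbb MC$ that multiply non-Gaussian entries of $\varepsilon_t$ are nonzero and pairwise non-proportional.

Part (i) distinguishes factors from shocks, which is needed because $\Sigma$ is unrestricted. Part (ii) is vacuous for Gaussian shocks. For diagonal $C$, it holds if every nonzero combination of the columns of $\Lambda$ has at least three nonzero entries.

**Definition.** A nonzero $c\in\mathbb C^N$ is a *reflecting mode* if
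$$\text{(a) }\ c'\Big(\mu^pI-\sum_{j=1}^p\mu^{p-j}A_j\Big)=0\ \text{ for some }\mu\in\mathbb C,\qquad\text{(b) }\ \mathbb M\Sigma c=0 .$$
The mode is *Gaussian* if $c'u_t=c'C\varepsilon_t$ puts zero weight on every non-Gaussian entry of $\varepsilon_t$.

When $p=1$, (a) says that the aggregate $c'Y_t$ responds to the past only through its own lag. Condition (b) says that its shock $c'u_t$ is uncorrelated with $\mathbb Mu_t$, the part of the shocks that can be seen free of the factors.

**Theorem 2.1.** *Under Assumption A.1, $B$ is identified if and only if there is no Gaussian reflecting mode. Under Assumption A.1(i) alone, $B$ is identified if there is no reflecting mode at all. For any $\Lambda$ and $\Sigma$, the latter holds for Lebesgue-almost every $B$.*

Almost every network is thus identified even with $N-1$ factors. Under Assumption A.1, every network is identified if all shocks are non-Gaussian. In the linear-in-means example $A=\beta\iota\iota'/N$, $\Lambda=\iota$, $C=I$, the vector $\iota$ is a reflecting mode. Identification fails with Gaussian shocks, and it is restored if a single unit has a non-Gaussian shock.

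## 3 Estimation method and theoretical results

Now let $N,T\to\infty$, with $p$, $R$, all horizons and an integer $k\ge3$ fixed. We treat the factor path as nonrandom, which amounts to conditioning on it. Let $n=\lfloor T/(6p+3)\rfloor$, and define the separated blocks
$$I_i=\{(2i-1)n+1,\dots,2in\},\qquad i=1,\dots,3p+1 .$$
Fix constants $0<\underline c<\bar c$ and $\rho\in(0,1)$, and put $L=\lceil\log N/\log(1/\rho)\rceil$.

**Assumption A.2.**

(i) The entries of $\varepsilon_t$ have sub-Gaussian norm at most $\bar c$. The eigenvalues of $\Sigma$ lie in $[\underline c,\bar c]$.

(ii) $\Lambda=\sqrt NQ$ with $Q'Q=I_R$. Also $\|B\|\le\bar c$, and $\|\Psi_h\|\le\bar c\rho^h$ and $\|\Psi_h\Lambda\|_{\max}\le\bar c\rho^h$ for all $h\ge0$.

(iii) $\sum_{t=1-h}^T|f_t|^{2k+2}\le\bar c(T+h)$ for all $h\ge0$. On each block, the sample second moment matrix of $(f_t',\dots,f_{t-L}')'$ has all eigenvalues at least $\underline c$.

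Part (ii) corresponds to the stability and strong factor conditions of MPS. Part (iii) excludes factors that are almost perfectly predictable from their past. Nothing restricts the number of nonzero entries of $B$. The results hold along every sequence of models that satisfy the assumptions with the same constants, and hence uniformly. The two rates are
$$\delta=N^{-1/2}+(N/T)^{1/2},\qquad \delta_G=N^{-1/2}+N^{3/2}/T .$$

### 3.1 First-step estimator

**First-step estimator.** *On $I_1$, regress $Y_t$ on $X_t$ by least squares, and call the coefficient $\tilde B$. Let $\hat Q$ collect the orthonormal eigenvectors of the residual second moment matrix whose eigenvalues exceed $\sqrt N$. Put $\hat{\mathbb M}=I-\hat Q\hat Q'$ and, for all $t$,*
$$\hat u_t=\hat{\mathbb M}(Y_t-\tilde BX_t).$$

The estimator $\tilde B$ is biased in the directions (1.1), but $\hat{\mathbb M}$ removes these directions from $\hat u_t$. For any second-step estimator $\hat B$, let $\hat\Theta$ have rows $(Y_t-\hat BX_t)'\hat Q\hat Q'$.

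### 3.2 Second-step estimators with non-Gaussian shocks

Let $K_{ij}$ be the joint cumulant of $u_{it}$ and $k$ copies of $u_{jt}$. If $\mathcal K_l$ is the diagonal matrix of $l$th cumulants of the entries of $\varepsilon_t$, then $K=C\mathcal K_{k+1}(C^{\circ k})'$.

**Assumption A.3.** $\|K^{-1}\|\le\bar c$.

For diagonal $C$ and $k=3$, this says that the excess kurtoses are bounded away from zero. By Marcinkiewicz's theorem, every non-Gaussian sub-Gaussian law has a nonzero cumulant of some order $k+1\ge4$. For i.i.d. shocks from such a law, the assumption holds whenever $C$ is square and $C^{\circ k}$ is uniformly diagonally dominant by rows and columns.

The Appell polynomials of a law with moment generating function $\varphi$ are defined by $e^{zx}/\varphi(z)=\sum_lP_l(x)z^l/l!$. For a centered law with moments $m_l$, for instance, $P_3(x)=x^3-3m_2x-m_3$. On a block $I$, let $\hat\zeta_{jt}$ be the $k$th Appell polynomial of the empirical law of $\{\hat u_{js}\}_{s\in I}$, evaluated at $\hat u_{jt}$. Define
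$$\hat K_h(I)=\frac1n\sum_{t\in I}Y_{t+h}\hat\zeta_t' .$$

**Second-step estimator (independent shocks).** *Let $\hat\kappa_j$ be the $(k+1)$th cumulant of the empirical law of $\hat u_{jt}$ on $I_2$. Set $\hat\Psi_h=\hat K_h(I_3)\,\mathrm{diag}(\hat\kappa_1,\dots,\hat\kappa_N)^{-1}$.*

**Theorem 3.1.** *Suppose that Assumptions A.2–A.3 hold, $C$ is diagonal and $N\log^3N=o(T)$. Let $b$ be a nonrandom unit vector with $|b|_\infty\lesssim N^{-1/2}$.*

*(i) $|(\hat\Psi_h-\Psi_h)b|=O_P(\delta)$. If $p=1$ and $\hat B=\hat\Psi_1$, then $N^{-1/2}\|\hat B-B\|_F$ and $\ell(\hat\Theta,\Theta)$ are $O_P(\delta)$.*

*(ii) Suppose also that $T=o(N^3)$. Let $g$ be a nonrandom unit vector such that the sample variance of $g'\chi_{t+h}$ over $t\in I_3$ is at least $\underline cN$, and let $\hat V$ be the sample variance of $g'Y_{t+h}$. Then*
$$\frac{g'(\hat\Psi_h-\Psi_h)b}{\hat s}\xrightarrow{d}N(0,1),\qquad \hat s^2=\frac{\hat V}{n^2}\sum_{j=1}^N\frac{b_j^2}{\hat\kappa_j^2}\sum_{t\in I_3}\hat\zeta_{jt}^2 .$$

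With $g=b=\iota/\sqrt N$, part (ii) gives a confidence interval for the average response to a unit impulse given to every unit. This response is $\beta^h$ in the linear-in-means example. The variance condition says that the aggregate $g'Y_t$ is exposed to the factors.

The next estimator handles correlated shocks and recovers $B$ for any lag order.

**Second-step estimator (correlated shocks).** *For $j=1,\dots,p$ in turn, set*
$$\hat K^{(j)}=\frac1n\sum_{t\in I_{3j-1}}\hat u_t\hat\zeta_t'+\hat Q\hat Q'\hat K_0(I_{3j}),\qquad \hat\Psi_h^{(j)}=\hat K_h(I_{3j+1})\,(\hat K^{(j)})^{-1},$$
$$\hat A_j=\hat\Psi_j^{(j)}-\sum_{i<j}\hat\Psi_{j-i}^{(j)}\hat A_i .$$
*Let $\hat B=(\hat A_1,\dots,\hat A_p)$.*

**Theorem 3.2.** *Suppose that Assumptions A.2–A.3 hold and $N^{k/(k-1)}\log^3N=O(T)$. For every nonrandom unit vector $b$, the errors $|(\hat B-B)b|$, $N^{-1/2}\|\hat B-B\|_F$ and $\ell(\hat\Theta,\Theta)$ are $O_P(\delta)$.*

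**Remark 3.1.** The factor part of $Y_t$ has length of order $\sqrt N$, so any trace of the factors left in an instrument is magnified by $\sqrt N$. The Appell polynomials of $w$ satisfy $EP_k(w+d)=d^k$. A contamination $d$ therefore enters only at order $k$.

### 3.3 Second-step estimator based on second moments

Let $p=1$ and $A=A_1$. Define
$$G=(Q'\Sigma^{-1}Q)^{-1}Q'\Sigma^{-1},\qquad J=I-QG,\qquad \pi_h=GA^hJ,\qquad \beta=GAQ .$$
Here $\beta$ is the feedback of the aggregates $GY_t$ on themselves, and $\pi_h$ is their response to factor-free shocks. Since $I=J+QG$ and $J^2=J$,
$$A=JA+Q\pi_1+Q\beta G,\qquad \pi_2-\pi_1JAJ=\beta\pi_1.\tag{3.1}$$

**Assumption A.4.** $p=1$, $\Sigma$ is diagonal, and the $R$th singular value of $\pi_1$ is at least $\underline c$.

For $R=1$, we have $\pi_1=0$ exactly when there is a reflecting mode. The assumption is thus a quantitative form of the condition in Theorem 2.1.

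**Second-step estimator (second moments).**

1. *Let $\hat\Sigma$ be diagonal with entries $n^{-1}\sum_{t\in I_1}\hat u_{jt}^2$. Form $\hat G$ and $\hat J$ from $(\hat Q,\hat\Sigma)$.*
2. *For $h=1,2$ and $i=2,3$, regress $Y_{t+h}$ on $(Y_t,Y_{t-1})$ over $I_i$. Let $\hat\Pi_h^{(i)}$ be the coefficient on $Y_t$, and put $\hat\pi_h^{(i)}=\hat G\hat\Pi_h^{(i)}\hat J$.*
3. *Set*
$$\hat\beta=\big(\hat\pi_2^{(2)}-\hat\pi_1^{(2)}\hat J\tilde B\hat J\big)\hat\pi_1^{(3)\prime}\big(\hat\pi_1^{(2)}\hat\pi_1^{(3)\prime}\big)^{-1},\qquad \hat B=\hat J\tilde B+\hat Q\hat\pi_1^{(2)}+\hat Q\hat\beta\hat G .$$

This combines lag-augmented local projections (Montiel Olea and Plagborg-Møller, 2021) with split-sample instruments (Angrist and Krueger, 1995).

**Theorem 3.3.** *Suppose that Assumptions A.2 and A.4 hold and $N^{3/2}=o(T)$. For every nonrandom unit vector $b$, the errors $|(\hat B-B)b|$ and $\ell(\hat\Theta,\Theta)$ are $O_P(\delta_G)$.*

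**Remark 3.2.** The second equation in (3.1) is an instrumental variable problem with about $N$ instruments and a concentration parameter of order $T/N$. The ratio of the concentration parameter to the square root of the number of instruments is $T/N^{3/2}$.

### 3.4 Minimax lower bounds

Let $p=R=1$ and $C=I$, and let the shocks be i.i.d. with a known standardized sub-Gaussian law $F$. Write $\mathcal M(F)$ for the set of $(A,\Lambda,\{f_t\})$ that satisfy Assumption A.2. For $F=N(0,1)$, write $\mathcal M_G$ for the subset that also satisfies Assumption A.4.

**Theorem 3.4.** *Let $\underline c$ be small enough, $\bar c$ large enough, and $\log^2N=o(T)$. There is $c>0$ such that*
$$\liminf_{N,T\to\infty}\ \inf_{\hat\Theta}\ \sup_{\mathcal M}\ P\{\ell(\hat\Theta,\Theta)\ge c\min(1,r)\}\ge\tfrac14$$
*in each of the following cases:*

*(i) $\mathcal M=\mathcal M(F)$ and $r=\delta$, for any $F$ with finite Fisher information for location;*

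*(ii) $\mathcal M=\mathcal M_G$ and $r=\delta_G$;*

*(iii) $\mathcal M=\mathcal M(N(0,1))$ and $r=1$.*

*The same bounds hold for the absolute error in estimating $\beta=Q'AQ$, with $r=(N/T)^{1/2}$, $r=N^{3/2}/T$ and $r=1$, respectively.*

Cases (i) and (ii) match Theorems 3.1 and 3.3. In particular, $\Theta$ is uniformly consistently estimable over $\mathcal M_G$ if and only if $T/N^{3/2}\to\infty$.

**Remark 3.3.** The proof of (i) compares $A=0$ with $A=\beta\iota\iota'/N$. When $T=O(N)$, even the empty network cannot be consistently distinguished from one with nonvanishing aggregate feedback. In that range, sparsity is an identifying restriction that the data cannot confirm.

## 4 Conclusion

Common shocks and network feedback can be separated in a VAR without sparsity. Under Assumption A.1, the only obstruction is a Gaussian reflecting mode. The sample length needed is of order $N$, up to logarithms, with independent non-Gaussian shocks, and of order $N^{3/2}$ with Gaussian shocks.

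Several questions remain. We have not closed the logarithmic gap at the first threshold, and the Gaussian rate is established only for one lag and uncorrelated shocks. Our tail condition is stronger than the moment condition of MPS. Sample splitting is harmless for rates, but its finite sample cost has not been studied here.

## APPENDIX

## A Proofs of the main results

### A.1 Identification

**Proof of Theorem 2.1.** Let $\Phi$ be the companion matrix and $\Upsilon=(I_N,0,\dots,0)'$. The equation $x'\Phi=\mu x'$ reads $x_{j+1}'=\mu x_j'-x_1'A_j$ with $x_{p+1}=0$. Hence the nonzero vectors that satisfy (a) are exactly the first blocks of left eigenvectors of $\Phi$. Put $v_t=\mathbb Mu_t=\mathbb M(Y_t-BX_t)$, $\mathcal G=\sigma(v_s:s<t)$, and
$$\mathcal V=\{x\in\mathbb C^{Np}:E[x'X_t\mid\mathcal G]\text{ is constant}\}.$$

*Step 1: If $\mathcal V\ne\{0\}$, there is a reflecting mode, and it is Gaussian under A.1(ii).* Up to a constant, $E[x'X_t\mid\mathcal G]$ is the sum over $h\ge0$ of the independent centered terms $x'\Phi^h\Upsilon E[u_{t-1-h}\mid v_{t-1-h}]$. So $x\in\mathcal V$ if and only if each term vanishes. Thus $\mathcal V$ is invariant under $\Phi'$ and contains a left eigenvector of $\Phi$. Its first block $c$ satisfies (a) and $E[c'u_t\mid v_t]=0$, which implies (b).

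For Gaussianity we use the differencing argument of Kagan et al. (1973). Let $\alpha=C'c$, let $n_a$ be the columns of $\mathbb MC$, and let $\psi_a$ be the log characteristic function of $\varepsilon_{at}$. From $E[c'u_te^{is'v_t}]=0$ we get
$$\sum_a\alpha_a\dot\psi_a(s'n_a)=0\quad\text{for }s\text{ near zero},$$
where the dot denotes the derivative. The Gaussian terms are linear in $s$.

Fix a non-Gaussian index $a$. For each other non-Gaussian index $b$, take a finite difference in a direction orthogonal to $n_b$ but not to $n_a$. Two more differences along $n_a$ remove the linear terms. All small differences of a fixed order of the continuous function $\alpha_a\dot\psi_a$ therefore vanish near zero, so it is a polynomial there. By Marcinkiewicz's theorem, a law whose log characteristic function is a polynomial near zero is Gaussian. Hence $\alpha_a=0$.

*Step 2: If $\mathcal V=\{0\}$, then $B$ is identified.* Let $(B^*,\Lambda^*)$ belong to an observationally equivalent structure, and let $w'\Lambda^*=0$. Then $w'(Y_t-B^*X_t)$ is independent of the past of $Y$, and hence of $\mathcal G$. Also $e_t=Y_t-BX_t=\Lambda f_t+u_t$ is independent of $\mathcal G$. It follows that $(B^*-B)'w\in\mathcal V$, so $w'B^*=w'B$.

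Thus $w'e_t$ is independent of the past of $Y$, and for all $h\ge1$,
$$0=\mathrm{Cov}(w'e_t,e_{t-h})=w'\Lambda\,\mathrm{Cov}(f_t,f_{t-h})\Lambda'.$$
Assumption A.1(i) gives $w'\Lambda=0$. Since $\Lambda^*$ has rank at most $R$, the two loading spaces coincide, and $\mathbb MB^*=\mathbb MB$. Both structures then define the same $v_t$, so $Y_t-B^*X_t$ is also independent of $\mathcal G$. All rows of $B^*-B$ lie in $\mathcal V$, and $B^*=B$.

*Step 3: A Gaussian reflecting mode prevents identification.* Extend the mode $c$ to a left eigenvector $x$, scaled so that $\mathrm{Re}\,x\neq0$. Then $|\mu|<1$ and $x'X_t=\sum_{h\ge0}\mu^hc'e_{t-1-h}$.

Let the columns of $O$ be an orthonormal basis of the span of the real and imaginary parts of $C'c$. Then $\eta_t=O'\varepsilon_t$ is standard normal and independent of $\varepsilon_t^\circ=(I-OO')\varepsilon_t$, and $c'u_t$ is linear in $\eta_t$. By (b), $CO=\Lambda H$ for some $H$. The first column $\lambda$ of $CO$ is nonzero because $\Sigma$ is nonsingular.

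Set $B^*=B+\tau\lambda(\mathrm{Re}\,x)'$, which is stable for small $\tau\ne0$. Then
$$Y_t-B^*X_t=C\varepsilon_t^\circ+\Lambda(f_t^*+H\eta_t^*),$$
where $f^*$ is a summable linear filter of $f$, and $\eta^*-\eta$ is $\tau$ times a summable linear filter of $\eta$. For small $\tau$, the spectral density of $\eta^*$ dominates that of $\eta/2$. So $\eta^*$ has the law of $\eta/2+\eta^{**}$, where $\eta^{**}$ is a stationary Gaussian process independent of everything else. The structure with coefficient $B^*$, loadings $\Lambda$, factors $f^*+H\eta^{**}$ and shocks $C(I-OO'/2)\varepsilon_t$ generates the same law of $\{Y_t\}$.

*Step 4: Genericity.* The left null space of $(\Phi^h\Upsilon\Sigma\mathbb M)_{0\le h<Np}$ is invariant under $\Phi'$. Hence there is no reflecting mode exactly when this matrix has full row rank, which is the controllability test of Hautus (1969). Its minors are polynomials in $B$, so one example suffices. Take $A_j=0$ for $j<p$. Let $A_p$ have distinct eigenvalues and left eigenvectors outside the proper subspace $\ker(\mathbb M\Sigma)$. ∎

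### A.2 Theoretical analysis of the first-step estimator

In Sections A.2–A.4, Assumption A.2 holds and $N=o(T)$. For a nonrandom sequence let $\langle x\rangle=(T^{-1}\sum_{t=1}^T|x_t|^{2k+2})^{1/(2k+2)}$. Assumption A.2 gives
$$\langle f_{\cdot-h}\rangle\lesssim1+h/T\quad(h\ge0),\qquad \langle|\chi_{\cdot-j}|_\infty\rangle\lesssim1\quad(0\le j\le p).\tag{A.1}$$
It also implies that the eigenvalues of the spectral density of $\xi_t$ are bounded above and away from zero.

Let $W_t$ stack $f_t$, $\chi_{t+j}$ and $\xi_{t+j}$ for $-p\le j\le2$. Then $Y_{t+j}$, $X_t$ and $u_t$ are linear in $W_t$. On a block $I$, put $\hat S=n^{-1}\sum_{t\in I}W_tW_t'$, $S=E\hat S$ and $\|DW\|_I=\|DSD'\|^{1/2}$.

**Lemma A.1.** *(i) $\mathrm{Var}(a'\hat Sb)\lesssim n^{-1}(a'Sa)(b'Sb)$. W.p.a.1, simultaneously for all $a$ and $b$,*
$$|a'(\hat S-S)b|\lesssim(N/n)^{1/2}(a'Sa)^{1/2}(b'Sb)^{1/2}.$$
*(ii) If $\|D_0f+D_1X\|_I\le s$, then $\|D_0\|+\|D_1\|\lesssim s$. Moreover $D_0f_t+D_1X_t^\chi=\sum_{h\ge0}H_hf_{t-h}$ with $\|H_h\|\lesssim s\min(1,\sqrt N\rho^h)$.*

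**Proof.** (i) Let $a'Sa=1$, and write $(a'W_t)_{t\in I}=x+\Gamma\varepsilon$, where $x$ is nonrandom and $\varepsilon$ collects all shocks. Then $|x|^2\le n$, and the spectral density bounds give $\|\Gamma\|^2\lesssim\mathrm{Var}(a'W_t)\le1$. Since $\Gamma$ has $n$ rows, the Hoeffding and Hanson–Wright inequalities (Rudelson and Vershynin, 2013) give
$$P\{|a'(\hat S-S)a|>y\}\le4\exp\{-cn\min(y,y^2)\}.$$
Integration and polarization yield the variance bound. A union bound over a $1/4$-net of the $S$-unit sphere, whose dimension is $O(N)$, yields the uniform bound.

(ii) It suffices to treat a single row. We have
$$s^2\ge n^{-1}\sum_{t\in I}(D_0f_t+D_1X_t^\chi)^2+\mathrm{Var}(D_1X_t^\xi),$$
so $|D_1|\lesssim s$. Thus $H_0=D_0$ and $|H_h|\lesssim s\sqrt N\rho^h$ for $h\ge1$. By (A.1) and $\rho^L\le1/N$, the terms with $h>L$ have root mean square $\lesssim s$. The same is then true of $\sum_{h\le L}H_hf_{t-h}$, and Assumption A.2(iii) gives $\sum_{h\le L}|H_h|^2\lesssim s^2$. ∎

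**Lemma A.2.** *The following hold w.p.a.1. The matrix $\hat Q$ has $R$ columns and, after a rotation, $\|\hat Q-Q\|\lesssim\delta/\sqrt N$. Also $\|\hat{\mathbb M}(\tilde B-B)\|\lesssim\delta$ and $\max_j|\hat\Sigma_{jj}-\Sigma_{jj}|\lesssim\delta$. Finally,*
$$\hat u_t=w_t+d_t,\qquad w_t=\sum_{s\ge0}\Gamma_s\varepsilon_{t-s},\qquad\Gamma_0=\hat{\mathbb M}C,\qquad\|\Gamma_s\|\lesssim\delta\rho^s\ \ (s\ge1),$$
*where $\Gamma_s$ and $d_t$ are random only through the first step, and $\omega_j=\langle d_{j\cdot}\rangle$ satisfies $|\omega|\lesssim\delta L$.*

**Proof.** Work on the event of Lemma A.1(i) for $I=I_1$, where sample and population norms are equivalent. Let $\Pi_fX_t$ and $\Pi_uX_t$ be the least squares fits of $f_t$ and $u_t$, and put $r_t=f_t-\Pi_fX_t$. The first-step residual is $\Lambda r_t+u_t-\Pi_uX_t$.

Under $S$, $u$ is orthogonal to $(f,X)$. Hence $\|\Pi_uX\|_I$ and $\|n^{-1}\sum u_tr_t'\|$ are $\lesssim(N/n)^{1/2}$. By Lemma A.1(ii), the eigenvalues of $S_r=n^{-1}\sum r_tr_t'$ are bounded above and away from zero. The residual second moment matrix is therefore $NQS_rQ'$ plus a matrix of norm $\lesssim N/\sqrt n+1\lesssim\sqrt N\delta$. Its $(R+1)$th eigenvalue is at most $\|n^{-1}\sum u_tu_t'\|\lesssim1$. So $\hat Q$ has $R$ columns, and the Davis–Kahan theorem gives the bound on $\hat Q-Q$. In particular $\|\hat{\mathbb M}\Lambda\|\lesssim\delta$.

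With $D_0=\hat{\mathbb M}\Lambda$ and $D_1=\hat{\mathbb M}(B-\tilde B)$,
$$\hat u_t-\hat{\mathbb M}u_t=D_0f_t+D_1X_t=\hat{\mathbb M}\Lambda r_t-\hat{\mathbb M}\Pi_uX_t,$$
which has $\|\cdot\|_I\lesssim\delta$. Apply Lemma A.1(ii), and set $w_t=\hat{\mathbb M}u_t+D_1X_t^\xi$ and $d_t=\sum_hH_hf_{t-h}$. By Minkowski's inequality,
$$|\omega|\lesssim\sum_h\|H_h\|_F(1+h/T)\lesssim\delta L.$$
The rows of $\hat Q$ have norm $\lesssim N^{-1/2}$. So $\|\hat u_j-u_j\|_I\lesssim\delta$ for every $j$, which gives the bound on $\hat\Sigma$. ∎

The estimators of $B$, $\Psi_h$ and $\Theta$ do not depend on the rotation of $\hat Q$.

**Reduction to independent blocks.** When computing statistics on $I_i$ with $i\ge2$, replace all shocks dated before $(2i-3/2)n$ by independent copies, using new copies for each $i$. For large $n$ the blocks become independent, each keeps its law, and the data used change by $O_P(T\rho^{n/3})$.

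Given the first step, each estimator is built from polynomials of fixed degree in the data by finitely many products and inversions. The proofs below show that these factors and inverses are bounded by a power of $T$ w.p.a.1. The replacement therefore changes the estimators by $o_P(T^{-c})$ for every $c$. From now on we treat the blocks as independent and condition on a first-step outcome that satisfies Lemma A.2. All bounds are uniform over such outcomes.

**Lemma A.3.** *Let $\hat B-B=U_1+U_2$ with $\|U_1\|=O_P(r)$. Suppose that $\|1_{\mathcal E}U_2b\|_{L^2}\lesssim r\sqrt N|b|_\infty$ for all nonrandom $b$, where $P(\mathcal E)\to1$. Then $N^{-1/2}\|\hat B-B\|_F=O_P(r)$ and $\ell(\hat\Theta,\Theta)=O_P(r+N^{-1/2})$.*

**Proof.** Averaging the squared bound over sign vectors $b$ gives the first claim. The transposed $t$th row of $\hat\Theta-\Theta$ is
$$-\hat{\mathbb M}\Lambda f_t+\hat Q\hat Q'u_t-\hat Q\hat Q'(\hat B-B)(X_t^\chi+X_t^\xi).$$
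As in Lemma A.1(i), the full-sample second moment matrices of $u_t$ and $X_t^\xi$ have norm $O_P(1)$. So the first two terms have root mean square $O_P(1)$, and that of $(\hat B-B)X_t^\xi$ is $O_P(\|\hat B-B\|_F)$. Since $X_t^\chi$ is nonrandom, the hypothesis and (A.1) bound that of $(\hat B-B)X_t^\chi$ by $O_P(r\sqrt N)$. Divide by $\sqrt N$. ∎

### A.3 Theoretical analysis of the cumulant estimators

Here $\delta L\to0$. We use two inequalities. First, let $\mathrm r(U)$ be the largest row norm of $U$. The Cauchy–Schwarz inequality gives Schur's bound
$$\|(U_1U_2')\circ V\|\le\mathrm r(U_1)\,\mathrm r(U_2)\,\|V\|,\quad\text{and hence}\quad\|U\circ V\|\le\|U\|\|V\|.\tag{A.2}$$

Second, let $x_t$ be a function of the shocks up to date $t+h_0$, with $h_0$ fixed. Following the coupling idea of Wu (2005), say that $x_t$ has *sensitivity* $m_t$ in $L^q$ if replacing $\varepsilon_{t-s}$ by an independent copy changes it by $\lesssim m_t\rho^s$ in $L^q$. For $q\ge2$, the Efron–Stein and Young inequalities give
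$$\mathrm{Var}\Big(\sum_tx_t\Big)\lesssim\sum_s\Big(\sum_{t\ge s-h_0}m_t\rho^{t-s}\Big)^2\lesssim\sum_tm_t^2.\tag{A.3}$$
By Hölder's inequality, a fixed polynomial in unit linear forms of $\xi_{t+h}$ and $w_t$ has sensitivity one in every $L^q$.

Let $P_{jl}$ be the Appell polynomials of the law of $w_{jt}$, and put $\zeta_{jt}=P_{jk}(w_{jt})$. Define $\zeta_{jt}^0$ in the same way from $u_{jt}$.

**Lemma A.4.** *(i) For $l\ge1$, the matrix with columns $E[\varepsilon_{t-s}P_{jl}(w_{jt})]$ is $\mathcal K_{l+1}(\Gamma_s^{\circ l})'$.*

*(ii) For fixed $q\ge2$ and nonrandom $a$, the $L^q$ norm and the sensitivity of $a'\zeta_t$ are $\lesssim|a|$. Those of $a'(\zeta_t-\zeta_t^0)$ are $\lesssim\delta|a|$.*

**Proof.** Write $w_{jt}=\sum_\alpha\gamma_{j\alpha}\varepsilon_\alpha$, where $\alpha$ ranges over entries and dates. The generating function of the $P_{jl}(w_{jt})$ factors as $\prod_\alpha e^{z\gamma_{j\alpha}\varepsilon_\alpha}/\varphi_\alpha(z\gamma_{j\alpha})$. Multiplying by $\varepsilon_\alpha$ and taking expectations gives the derivative of $\log\varphi_\alpha$ at $z\gamma_{j\alpha}$. This proves (i).

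The factorization also gives the Wick expansion (see Avram and Taqqu, 1987)
$$a'\zeta_t=\sum_{\alpha_1,\dots,\alpha_k}\mathcal T_{\alpha_1\dots\alpha_k}\prod_\alpha P^\alpha_{m(\alpha)}(\varepsilon_\alpha),\qquad\mathcal T=\sum_ja_j\gamma_j^{\otimes k}.$$
Here $m(\alpha)$ is the multiplicity of $\alpha$ among $\alpha_1,\dots,\alpha_k$, and the Appell polynomials $P^\alpha_m(\varepsilon_\alpha)$ are centered for $m\ge1$.

For any tensor $\mathcal T$, such a sum has $L^q$ norm $\lesssim\|\mathcal T\|_F$. To see this, order the indices and group the terms by their pattern of multiplicities, of which there are finitely many. Each group is a martingale in its largest index. Apply Burkholder's inequality $\|\sum D_\alpha\|_{L^q}^2\lesssim\sum\|D_\alpha\|_{L^q}^2$ at most $k$ times.

With $\Omega=\mathrm{Var}(w_t)$, (A.2) gives $\|\mathcal T\|_F^2=a'\Omega^{\circ k}a\lesssim|a|^2$. Replacing $\varepsilon_{t-s}$ affects only the entries with an index dated $t-s$. Their squared norm is at most
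$$k\,a'[(\Gamma_s\Gamma_s')\circ\Omega^{\circ(k-1)}]a\lesssim\|\Gamma_s\|^2|a|^2.$$
This proves the first claim in (ii).

For the second, let $\gamma_j^0$ be the coefficient vector of $u_{jt}$, so that $\max_j|\gamma_j-\gamma_j^0|\lesssim\delta$. Telescope $\gamma_j^{\otimes k}-(\gamma_j^0)^{\otimes k}$ into $k$ terms, and apply (A.2) with $U_1=U_2$ having rows $\gamma_j-\gamma_j^0$. The tensor of $a'(\zeta_t-\zeta_t^0)$ then has norm $\lesssim\delta|a|$. This also bounds the effect of replacing $\varepsilon_t$. For $s\ge1$, $\zeta_t^0$ is unaffected and $\|\Gamma_s\|\lesssim\delta\rho^s$. ∎

Let $\bar K=C\mathcal K_{k+1}(\Gamma_0^{\circ k})'$. We have $C^{\circ k}-\Gamma_0^{\circ k}=(\hat Q\hat Q'C)\circ V$ with $\|V\|\lesssim1$. Since $\mathrm r(\hat Q)\lesssim N^{-1/2}$, (A.2) gives
$$\|\bar K-K\|\lesssim N^{-1/2},\qquad\text{and}\qquad\|\bar K-K\|\lesssim N^{-1}\ \text{ if }C\text{ is diagonal}.\tag{A.4}$$

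**Lemma A.5.** *Fix a block $I\ne I_1$ and an integer $h$. Let $\tilde\chi_{t+h}$ be $\chi_{t+h}$ minus its mean over $t\in I$, and put*
$$Z_h=\frac1n\sum_{t\in I}\big\{(\tilde\chi_{t+h}+\xi_{t+h})\zeta_t'-E\xi_{t+h}\zeta_t'\big\}.$$
*Then $\hat K_h(I)=\Psi_h\bar K+Z_h+\Delta_h$. There is an event $\mathcal E$ determined by the block, with $P(\mathcal E)\to1$, such that for all nonrandom $a$,*
$$\|Z_ha\|_{L^2}\lesssim\sqrt{N/T}\,|a|,\qquad\|1_{\mathcal E}\Delta_ha\|_{L^2}\lesssim\big(\delta^k+\delta L\sqrt{N/T}\big)|a|+\sqrt N(\delta L)^k|a|_\infty .$$

**Proof.** *Step 1: Expand the instrument.* Let $\hat\varphi_j$ and $\varphi_j^d$ be the empirical moment generating functions of $\hat u_{jt}$ and $d_{jt}$ on $I$, and let $\varphi_j^w$ be that of the law of $w_{jt}$. Then $E\hat\varphi_j=\varphi_j^w\varphi_j^d$. Below, a "coefficient" is a coefficient of $z^s/s!$.

Let $\nu_j$ be the largest deviation of the first $k+1$ sample moments of $\hat u_{jt}$ from their expectations. By (A.3), $E\nu_j^2\lesssim1/n$. For a large constant $c$, define
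$$\mathcal E=\Big\{|\nu|\le\delta L,\ \ \max_jn^{-1}\textstyle\sum_{t\in I}w_{jt}^{2k}\le c\Big\}.$$
Markov's inequality, (A.3) and a union bound give $P(\mathcal E^c)\lesssim L^{-2}+N/n$.

On $\mathcal E$, the coefficients of orders $1,\dots,k+1$ of $E\hat\varphi_j/\hat\varphi_j$ are $O(\nu_j)$. Let $\tau_{js}$ be the coefficients of $\varphi_j^w/\hat\varphi_j=(E\hat\varphi_j/\hat\varphi_j)/\varphi_j^d$. Then $\tau_{j0}=1$ and $|\tau_{js}|\lesssim\omega_j^s+\nu_j$. From
$$e^{z\hat u_{jt}}/\hat\varphi_j=(e^{zw_{jt}}/\varphi^w_j)\,e^{zd_{jt}}\,(\varphi^w_j/\hat\varphi_j)$$
we obtain
$$\hat\zeta_{jt}=\sum_{l+r+s=k}\frac{k!}{l!\,r!\,s!}P_{jl}(w_{jt})\,d_{jt}^r\,\tau_{js}.$$
By Hölder's inequality, on $\mathcal E$,
$$n^{-1}\sum_{t\in I}(\hat\zeta_{jt}-\zeta_{jt})^2\lesssim(\omega_j+\nu_j)^2.\tag{A.5}$$

Since $\sum_{t\in I}\hat\zeta_t=0$, we may replace $Y_{t+h}$ by $\tilde\chi_{t+h}+\xi_{t+h}$ in $\hat K_h$. Let $V_{lr}$ have $j$th column $n^{-1}\sum_t(\tilde\chi_{t+h}+\xi_{t+h})P_{jl}(w_{jt})d_{jt}^r$. Then
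$$\hat K_ha=\sum_{l+r+s=k}\frac{k!}{l!\,r!\,s!}\,V_{lr}(a\circ\tau_{\cdot s}).$$
We split each $V_{lr}$ into its fluctuation and its mean.

*Step 2: Fluctuations.* The term $(l,r,s)=(k,0,0)$ gives $Z_ha$. By Lemma A.4(ii), the summands of its $i$th coordinate have sensitivity $(1+|\tilde\chi_{i,t+h}|)|a|$. By (A.1) and (A.3), that coordinate has variance $\lesssim|a|^2/n$. This proves the bound on $Z_h$.

In the same way, the $j$th column of $V_{lr}-EV_{lr}$ equals $\omega_j^rg_j$ with $E|g_j|^2\lesssim N/n$. If $r+s\ge1$, then on $\mathcal E$,
$$\Big|\sum_ja_j\tau_{js}\omega_j^rg_j\Big|\lesssim(|\omega|+|\nu|)\Big(\sum_ja_j^2|g_j|^2\Big)^{1/2}.$$
These terms contribute $\lesssim\delta L\sqrt{N/T}|a|$ in $L^2$.

*Step 3: Means with $l\ge1$.* By Lemma A.4(i),
$$EV_{lr}=F_l\,\mathrm{diag}\Big(n^{-1}\sum_td_{jt}^r\Big),\qquad F_l=\sum_{s\ge0}\Psi_{h+s}C\mathcal K_{l+1}(\Gamma_s^{\circ l})'.$$
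By (A.2), $\|F_l\|\lesssim1$ and $\|F_k-\Psi_h\bar K\|\lesssim\delta^k$. For fixed $l$, the sum over $r+s=k-l$ multiplies $a_j$ by $\binom kl$ times the $(k-l)$th coefficient of
$$\varphi_j^d\varphi_j^w/\hat\varphi_j=E\hat\varphi_j/\hat\varphi_j.$$
This multiplier is one for $l=k$ and $O(\nu_j)$ otherwise. The total is $F_ka+O(|a\circ\nu|)$, and $\|a\circ\nu\|_{L^2}\lesssim|a|/\sqrt n\lesssim\delta\sqrt{N/T}|a|$.

*Step 4: Means with $l=0$.* We have $EV_{00}=0$. For $r\ge1$, the $j$th column of $EV_{0r}$ has norm $\lesssim\sqrt N\omega_j^r$. These terms are bounded by a multiple of
$$\sqrt N\sum_j|a_j|(\omega_j^k+\omega_j\nu_j)\le\sqrt N|a|_\infty|\omega|^k+\sqrt N|\omega||a\circ\nu|.$$
Combining Steps 2–4 with $|\omega|\lesssim\delta L$ proves the lemma. ∎

**Proof of Theorem 3.1.** (i) On $I_2$, write $\log\hat\varphi_j=\log\varphi_j^w+\log\varphi_j^d+\log(\hat\varphi_j/E\hat\varphi_j)$. The entries of $\Gamma_0-C$ are $O(1/N)$, so the $(k+1)$th cumulant of $w_{jt}$ is $K_{jj}+O(N^{-1}+\delta^k)$. On the event $\mathcal E$ of that block,
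$$|\hat\kappa_j-K_{jj}|\lesssim N^{-1}+(\delta L)^k+\nu_j=o(1)\quad\text{uniformly in }j.$$
For any nonrandom $b$, let $a_j=b_j/\hat\kappa_j$. Then $|a_j|\lesssim|b_j|$, the vector $a$ is independent of block $I_3$, and
$$(\hat\Psi_h-\Psi_h)b=Z_ha+\Delta_ha+\Psi_h(\bar Ka-b).\tag{A.6}$$
By (A.4), $|\bar Ka-b|\lesssim\{N^{-1}+(\delta L)^k\}|b|+|b\circ\nu|$. The condition $NL^3=o(T)$ gives
$$(\delta L)^k\lesssim(N/T)^{3/2}L^3+N^{-3/2}L^3=o\big(\sqrt{N/T}\big)+o(N^{-1}).$$
By Lemma A.5, on the intersection of the two events, (A.6) has $L^2$ norm $\lesssim\delta\sqrt N|b|_\infty$. Part (i) follows from this and Lemma A.3.

(ii) If $T=o(N^3)$, then $N^{-1}=o(\sqrt{N/T})$, and the last two terms of (A.6) are $o_P(\sqrt{N/T})$. By (A.3) and Lemma A.4(ii), the part of $g'Z_ha$ that involves $\xi$ is $O_P(n^{-1/2})$. Replacing $\zeta_t$ by $\zeta_t^0$ in the other part costs $O_P(\delta\sqrt{N/T})$. Hence
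$$g'(\hat\Psi_h-\Psi_h)b=\frac1n\sum_{t\in I_3}(g'\tilde\chi_{t+h})\,a'\zeta_t^0+o_P\big(\sqrt{N/T}\big).$$

Given $a$, the variables $a'\zeta_t^0$ are i.i.d. and centered, with bounded fourth moment. Their variance $\sum_ja_j^2E(\zeta_{jt}^0)^2$ is bounded away from zero because $Eu_{jt}\zeta_{jt}^0=K_{jj}$. The leading term has variance of order $N/T$, and by (A.1) its Lyapunov ratio is $O(1/n)$. It is therefore asymptotically normal after standardization.

It remains to check the standard error. Since $g'\xi_t$ has root mean square $O_P(1)$, the ratio of $\hat V$ to the sample variance of $g'\chi_{t+h}$ tends to one. By (A.5), Lemma A.4(ii) and Chebyshev's inequality,
$$\sum_ja_j^2\Big\{n^{-1}\sum_t\hat\zeta_{jt}^2-E(\zeta_{jt}^0)^2\Big\}=o_P(1).$$
So $\hat s^2$ is ratio consistent. ∎

**Proof of Theorem 3.2.** Call $\hat U$ *accurate* for a nonrandom matrix $U$ of bounded norm if $\|1_{\mathcal E}(\hat U-U)a\|_{L^2}\lesssim\delta|a|$ for all nonrandom $a$. Here $\mathcal E$ is determined by the same blocks as $\hat U$, and $P(\mathcal E)\to1$. Accuracy is preserved by sums. It is also preserved by products of estimators from disjoint blocks, because $(\hat U\hat V-UV)a=(\hat U-U)\hat Va+U(\hat V-V)a$.

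The rate condition gives $\sqrt NL^k\delta^{k-1}\lesssim L^{(3-k)/2}+L^kN^{1-k/2}\lesssim1$. By Lemma A.5 and (A.4), $\hat K_h(I)$ is accurate for $\Psi_hK$ for each fixed integer $h$. Consequently, on $I=I_{3j-1}$,
$$\check K=\frac1n\sum_{t\in I}\hat u_t\hat\zeta_t'=\hat{\mathbb M}\hat K_0(I)-\sum_{i=1}^p\hat{\mathbb M}\tilde A_i\hat K_{-i}(I)$$
is accurate for $\hat{\mathbb M}K$, where the $\tilde A_i$ are the blocks of $\tilde B$.

*Step 1: $\|\check K-\hat{\mathbb M}K\|=o_P(1)$.* By Lemmas A.1–A.2, $\|n^{-1}\sum\hat u_t\hat u_t'\|=O_P(1)$. So (A.5) lets us replace $\hat\zeta_t$ by $\zeta_t$ at a cost of $O_P(\delta L)$. By (A.3), $E\|n^{-1}\sum d_t\zeta_t'\|_F^2\lesssim|\omega|^2N/n$. By Lemma A.4(i) and (A.4), $\|Ew_t\zeta_t'-\hat{\mathbb M}K\|\lesssim\delta$. It remains to bound $n^{-1}\sum(w_t\zeta_t'-Ew_t\zeta_t')$.

Truncate $w_t$ at lag $m=\lceil\log^2T\rceil$ and redefine $\zeta_t$ accordingly. The error is smaller than any power of $T^{-1}$. The sum then splits into $m+1$ sums of i.i.d. terms. For independent centered $N\times N$ matrices $U_t$, Tropp (2016) shows that
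$$\Big(E\big\|\textstyle\sum U_t\big\|^2\Big)^{1/2}\lesssim(v\log N)^{1/2}+\log N\,\big(E\max_t\|U_t\|^2\big)^{1/2},$$
where $v=\max(\|\sum EU_tU_t'\|,\|\sum EU_t'U_t\|)$.

Unit linear forms of $w_t$ and $\zeta_t$ have bounded moments of each fixed order. Hence $v\lesssim nN$ and $E\max_t\|U_t\|^2\lesssim N^2n^{1/k}$. The average is
$$O_P\big(m\sqrt{N\log N/n}+mNn^{1/(2k)-1}\log N\big),$$
which is $o_P(1)$ because $N\lesssim T^{1-1/k}$.

*Step 2: The inverse is accurate.* Let $K_*=\check K+\hat Q\hat Q'K$. It is accurate for $K$, and by Step 1, $\|K_*^{-1}\|\le2\bar c$ w.p.a.1. The identity $K_*^{-1}-K^{-1}=-K_*^{-1}(K_*-K)K^{-1}$ shows that $K_*^{-1}$ is accurate for $K^{-1}$.

Next, $\hat K^{(j)}=K_*+\hat QU$, where $U=\hat Q'\{\hat K_0(I_{3j})-K\}$ is independent of $K_*$ and accurate for zero. The $R\times R$ matrix $UK_*^{-1}\hat Q$ is thus $O_P(\delta)$. The Woodbury formula
$$(\hat K^{(j)})^{-1}=K_*^{-1}-K_*^{-1}\hat Q\,(I_R+UK_*^{-1}\hat Q)^{-1}\,UK_*^{-1}$$
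shows that $(\hat K^{(j)})^{-1}$ is accurate for $K^{-1}$.

*Step 3: Conclusion.* It follows that $\hat\Psi_h^{(j)}$ is accurate for $\Psi_h$. It is independent of $\hat A_i$ for $i<j$. Since $A_j=\Psi_j-\sum_{i<j}\Psi_{j-i}A_i$, induction shows that $\hat B$ is accurate for $B$. Lemma A.3 completes the proof. ∎

### A.4 Theoretical analysis of the second-moment estimator

**Proof of Theorem 3.3.** We have $\delta\lesssim\delta_G$, because $(N/T)^{1/2}$ is the geometric mean of $N^{-1/2}$ and $N^{3/2}/T$. Lemma A.2 and $\hat J=\hat J\hat{\mathbb M}$ give
$$\|\hat G-G\|+\|\hat J-J\|+\|\hat J\tilde B-JA\|\lesssim\delta.\tag{A.7}$$

*Step 1: The population projection.* Fix a block $I\in\{I_2,I_3\}$. Let $\Pi_hY_t+\Pi_h^-Y_{t-1}$ be the projection of $Y_{t+h}$ on $z_t=(Y_t',Y_{t-1}')'$ under $S$, and let $r_t$ be the residual. It is orthogonal to $\mathbb Mu_t=\mathbb M(Y_t-AY_{t-1})$, so $(A^h-\Pi_h)\Sigma\mathbb M=0$. The matrices $\Sigma\mathbb M$ and $J$ have the same range. Hence
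$$\Pi_hJ=A^hJ,$$
whatever the factor path.

The projection has $\|\cdot\|_I\lesssim\sqrt N$. It is the orthogonal sum of $\Pi_hu_t$ and $\Pi_h\Lambda f_t+(\Pi_hA+\Pi_h^-)Y_{t-1}$. Lemma A.1(ii) gives $\|\Pi_h\Lambda\|\lesssim\sqrt N$. Therefore $\Pi_h=A^hJ+\Pi_hQG$ has bounded norm.

*Step 2: The sampling error.* The least squares error is $\hat S_{rz}\hat S_{zz}^{-1}$, in the notation of Lemma A.1. We have $S_{rz}=0$, $\|r\|_I\lesssim\sqrt N$ and $\|S_{zz}^{-1}\|\lesssim1$. By Lemma A.1(i), w.p.a.1,
$$\|\hat S_{rz}(\hat S_{zz}^{-1}-S_{zz}^{-1})\|\lesssim\|\hat S_{rz}S_{zz}^{-1/2}\|\,\|S_{zz}^{1/2}\hat S_{zz}^{-1}S_{zz}^{1/2}-I\|\lesssim N^{3/2}/n.$$
The same lemma gives $E(x'\hat S_{rz}S_{zz}^{-1}a)^2\lesssim(N/n)|x|^2|a|^2$. Since $\hat G$ has only $R$ rows, (A.7) yields
$$\hat\pi_h^{(i)}=\pi_h+\Delta+U\ \text{ w.p.a.1},\qquad\|\Delta\|\lesssim\delta_G,\qquad E|Ua|^2\lesssim(N/T)|a|^2,\tag{A.8}$$
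where $\Delta$ and $U$ depend only on block $i$. We set $\Delta=0$ off the good event. By (3.1) and (A.7), $\hat\pi_2^{(2)}-\hat\pi_1^{(2)}\hat J\tilde B\hat J$ has the same form, with center $\beta\pi_1$.

*Step 3: Products across blocks.* Take two expansions $\bar\pi_i+\Delta_i+U_i$ of the form (A.8), from blocks $i=2$ and $i=3$. By independence, $U_2(\bar\pi_3+\Delta_3)'$ and $(\bar\pi_2+\Delta_2)U_3'$ are $O_P(\sqrt{N/T})$, and
$$E\|U_2U_3'\|_F^2\lesssim\frac NT\,E\|U_3\|_F^2\lesssim\frac{N^3}{T^2}.$$
The product is therefore $\bar\pi_2\bar\pi_3'+O_P(\delta_G)$. With Assumption A.4,
$$\hat\beta=\{\beta\pi_1\pi_1'+O_P(\delta_G)\}\{\pi_1\pi_1'+O_P(\delta_G)\}^{-1}=\beta+O_P(\delta_G).$$
By (3.1), $\hat B-A$ equals $\hat QU$, with $U$ as in (A.8), plus a matrix of norm $O_P(\delta_G)$. This proves the first claim, and Lemma A.3 gives the second. ∎

### A.5 Lower bounds

**Proof of Theorem 3.4.** Take $\Lambda=\iota$ and $Q=\iota/\sqrt N$. Write $\bar y_t$ and $\bar u_t$ for cross-section means, and fix a small $c_0\le\min(\rho,1/2)$.

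Under each prior below, $\{f_t\}$ is stationary and one-dependent, with bounded moments and a spectral density bounded away from zero. By the maximal ergodic theorem, the moment condition in A.2(iii) fails with probability at most $E|f_t|^{2k+2}/\bar c$. The block second moment matrices are within $O_P(L/\sqrt n)=o_P(1)$ of their expectations. Each prior therefore eventually gives probability at least $0.95$ to the relevant class.

*Step 1: Two priors for case (i).* Let $\beta_1=c_0\min(1,\sqrt{N/T})$. For $\beta\in\{0,\beta_1\}$, take $A=\beta QQ'$ and $f_t=\phi_t-\beta\phi_{t-1}$, with $\phi_t$ i.i.d. $N(0,1)$. Then
$$\mathbb MY_t=\mathbb Mu_t,\qquad\bar y_t=\phi_t+\sum_{h\ge0}\beta^h\bar u_{t-h}.$$
Given all the shocks, the two laws are Gaussian shifts of one another. The Kullback–Leibler divergence between the two laws of the data is thus at most
$$\frac{(T+1)\beta_1^2}{2N(1-\beta_1^2)}\lesssim c_0^2.$$

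*Step 2: Two priors for cases (ii) and (iii).* Let $\beta_1=c_0\min(1,N^{3/2}/T)$. For $\beta\in\{0,\beta_1\}$, take $A=Q(\beta Q+\pi)'$ with $\pi\sim N(0,\mathbb M/N)$. Then $A^h=\beta^{h-1}A$, $A^h\iota=\beta^h\iota$, $\pi_1=\pi'$, and $|\pi|\to1$ in probability. So A.2(ii) and A.4 hold w.p.a.1.

Let $f$ be an independent centered Gaussian process with variance $1+\beta^2-1/N$, first autocovariance $-\beta$, and no other autocovariances. Then $\phi_t=\sum_{h\ge0}\beta^h(f_{t-h}+\bar u_{t-h})$ is i.i.d. $N(0,1)$. It is independent of $\pi$ and of $v_t=\mathbb Mu_t=\mathbb MY_t$, and
$$\bar y_t=\phi_t+N^{-1/2}\pi'\sum_{h\ge0}\beta^hv_{t-1-h}.$$
Let $V_\beta$ have rows $\sum_h\beta^hv_{t-1-h}'$ for $0\le t\le T$. Given $\{v_t\}$, the vector $(\bar y_t)$ is $N(0,\Omega_\beta)$ with $\Omega_\beta=I+N^{-2}V_\beta V_\beta'$.

Since $\Omega_\beta\succeq I$, the conditional divergence is at most
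$$\tfrac12\mathrm{tr}\{(\Omega_0^{-1}-\Omega_{\beta_1}^{-1})(\Omega_{\beta_1}-\Omega_0)\}\le\tfrac12\|\Omega_{\beta_1}-\Omega_0\|_F^2\le\frac{(\|V_{\beta_1}\|+\|V_0\|)^2\,\|V_{\beta_1}-V_0\|_F^2}{2N^4}.$$
Each $V_\beta$ is a geometric sum of projected standard Gaussian matrices. In $L^4$, therefore, $\|V_\beta\|\lesssim\sqrt{N+T}$ and $\|V_{\beta_1}-V_0\|_F\lesssim\beta_1\sqrt{NT}$. The expected divergence is
$$\lesssim\beta_1^2\,(T^2/N^3+T/N^2)\lesssim c_0^2.$$

For case (iii), use the same construction with $\pi=0$ and $\beta_1=c_0$. The two laws of the data are then identical.

*Step 3: From testing to estimation.* By Pinsker's inequality, for small $c_0$ each pair of laws is within total variation $1/10$. Every test then has an error probability of at least $0.45$ under one of the two priors. As $Q'AQ=\beta$, this proves the claims about $\beta$.

Let $\Theta(\beta)$ be the observable matrix with rows $(\bar y_t-\beta\bar y_{t-1})\iota'$. Under the prior indexed by $\beta$,
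$$\bar y_t-\beta\bar y_{t-1}-f_t=\bar u_t+N^{-1/2}\pi'u_{t-1},$$
with $\pi=0$ in cases (i) and (iii). Hence, w.p.a.1, $\ell(\Theta(\beta),\Theta)\le2N^{-1/2}$ and $\ell(\Theta(0),\Theta(\beta_1))\ge\beta_1/2$.

Suppose that $\beta_1\ge16N^{-1/2}$. On these events, an estimator with loss below $\beta_1/8$ is closer to the correct $\Theta(\beta)$ than to the other one. So, under one of the priors, the loss is at least $\beta_1/8$ with probability at least $0.45-o(1)$. Subtracting the prior mass outside the class leaves more than $1/4$.

*Step 4: The term $N^{-1/2}$.* It remains to treat $\beta_1<16N^{-1/2}$, for which a lower bound of order $N^{-1/2}$ suffices. Fix $A=Q\pi'$ with a unit vector $\pi\perp Q$. Let $f_t=\phi_t+c_1s_t/\sqrt N$, with $\phi_t$ i.i.d. $N(0,1)$ and independent random signs $s_t$. Reveal $A$ and $\phi$. The data about $s_1,\dots,s_T$ reduce to the independent vectors $c_1s_t\iota/\sqrt N+u_t$.

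If $F$ has Fisher information $\mathcal I$, the squared Hellinger distance between the two laws of such a vector is at most $\mathcal Ic_1^2$. For small $c_1$, their total variation distance is at most $1/2$. We can then generate each vector so that, independently with probability $1/2$, it is drawn from a law that does not depend on $s_t$.

W.p.a.1 there are at least $T/3$ such dates. Given these dates and the data, their signs are independent and uniform. For any estimator $\hat f_t=N^{-1}\sum_i\hat\Theta_{ti}$, w.p.a.1 at least $T/8$ dates therefore have $|\hat f_t-f_t|\ge c_1/\sqrt N$. Thus $\ell(\hat\Theta,\Theta)\ge c_1/\sqrt{8N}$ w.p.a.1. ∎
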